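# When Are Local Changes Free? A Regret Trichotomy for Decentralized Heterogeneous Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous network, the agents' rewards may pass through $L$ stationary regimes while the best common arm passes through only $S\ll L$. Peng (2026) showed that regret need not depend on $L$ when arms are ranked by average reward. We determine when this principle holds for an arbitrary symmetric, monotone welfare function. It holds exactly when the function ranks arms as a multi-affine polynomial does. In every other case, regret can be linear even though the best arm never changes. For piecewise-analytic welfare and a fixed network, the minimax dynamic regret over $T$ rounds has one of three orders: $\sqrt{ST}$, $\sqrt{ST}+L$, or $\sqrt{LT}$. One algorithm attains all three without knowing $S$, $L$, or any gap. The bounds match up to $T^{o(1)}$ factors in general, and up to logarithms for every scale-invariant welfare function.

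## 1 Introduction

A network that serves different populations with one common action must decide how to weigh them. It may maximize their average reward, their Nash welfare, or the reward of the worst-off population. Under any of these rules, local rewards can drift often while the preferred action stays the same.

For the average, Peng (2026) separated the number of local changes, $S_{\rm loc}$, from the number of decision switches, $S_{\rm dec}$, and proved a regret bound that involves only the latter. That paper proposes decision switches as the correct measure of non-stationarity. Its lower bound in $S_{\rm loc}$ covers only protocols that are obliged to react to local changes. This leaves a basic question: can changes that never affect the decision impose a cost on *every* algorithm, and how large is that cost?

The answer depends on the geometry of the welfare function. With $S=S_{\rm dec}+1$ and $L=S_{\rm loc}+1$, we prove the following classification.

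| Welfare function | Examples | Minimax regret |
|---|---|---|
| Ordinally multi-affine | Average, Nash | $\sqrt{ST}$ |
| Differentiable, not ordinally multi-affine | All other finite power means | $\sqrt{ST}+L$ |
| Not differentiable | Max–min, generalized Gini | $\sqrt{LT}$ |

In the last row, a best arm that never changes is essentially as hard to follow as one that may change at every local change.

**A two-agent illustration.** Consider max–min welfare with Bernoulli rewards. Arm A always has means $(0.5,0.5)$. The means of arm B are redrawn each round, and equal $(0.2,0.2)$, $(0.8,0.4)$, or $(0.4,0.8)$ with probabilities $\frac14,\frac38,\frac38$. Arm A leads by at least $0.1$ in every round, so $S_{\rm dec}=0$. However, each coordinate of B has expectation $\frac12$, and their product has expectation $\frac14$. Both arms therefore return independent fair coins, and no algorithm can tell them apart.

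**Contributions.**

**(1) One algorithm for all rates.** Random-Block Duels (RBD) has regret $\widetilde O(\sqrt{ST}+T^{1-\beta/2}L^{\beta/2})$ for welfare of smoothness $\beta\in[1,2]$. It needs no minimum regime length (Theorem 1).

**(2) A characterization of free local changes.** Every welfare function that is not ordinally multi-affine forces regret $\Omega(L)$ at $S_{\rm dec}=0$. No smoothness is assumed (Theorem 2).

**(3) The trichotomy.** Corners force regret of order $\sqrt{LT}$ at $S_{\rm dec}=0$, which completes the classification (Theorems 3 and 4). Outside the piecewise-analytic class, every intermediate exponent occurs (Corollary 1).

**(4) Large networks.** When each agent has influence $O(1/N)$, only functions close to the average can avoid the cost of local changes uniformly in $N$ (Theorem 5).

We first construct welfare scores and the algorithm that uses them, and then state the lower bounds and the classification. Full proofs are in the supplement.

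## 2 Related Work

**Non-stationary bandits.** Auer et al. (2019) and Wei and Luo (2021) adapt to an unknown number of changes through random exploration at many time scales. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) obtain $\widetilde O(\sqrt{KST})$ regret in terms of best-arm switches. Zhang (2026) extends this to switching regret against an oblivious adversary. RBD borrows its random dyadic schedule from this line of work. These results require unbiased observations of the objective, which are generally unavailable here. Once our unbiased score is available, our multi-affine upper bound also follows from Suk and Kpotufe. Suk and Agarwal (2023) study a related trackability question for dueling bandits.

**Welfare objectives in bandits.** Busa-Fekete et al. (2017), Hossain et al. (2021), Jones et al. (2023), and Wang and Xu (2026) study Gini or Nash objectives with stationary rewards. The closest negative result is that of Zhang, Vuong, and Luo (2024), who use two indistinguishable environments to prove linear adversarial regret for Nash welfare. Their comparator is a lottery over arms and their best arm is not stable, so their result is consistent with ours. Our hard instances must keep the same arm optimal in every round.

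**Functional estimation and sign representation.** We use the classical one-step bias correction and the confidence-interval intersection rule of Goldenshluger and Nemirovski (1997). Moment-matched priors come from nonsmooth functional estimation (Lepski et al., 1999; Cai and Low, 2011). Keeping the best arm fixed turns the dual problem from polynomial approximation into polynomial sign representation, where we use an argument in the style of Minsky and Papert (1969). The classification resembles that of partial monitoring (Bartók et al., 2014).

## 3 Problem Formulation

**Reward and communication model.** There are $N\ge2$ agents and $K\ge2$ arms. In round $t$, agent $i$ pulls arm $A_{i,t}$. The mean vector of arm $a$ is $\mu_{a,t}=(\mu_{i,a,t})_{i\le N}$. It lies in $\mathcal X=[\varepsilon,1-\varepsilon]^N$, where $0<\varepsilon<1/4$.

**Assumption 1 (Oblivious rewards).** The mean path is fixed before play. Conditional on the past and on the arms pulled, the $N$ rewards of a round are independent, lie in $[0,1]$, and have the prescribed means.

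**Assumption 2 (Flooding).** Observations from round $t$ reach all agents before round $t+D+1$. The agents share a random seed.

**Assumption 3 (Welfare).** The known function $f:(0,1)^N\to(0,1)$ is continuous and symmetric. It satisfies $f(x)<f(y)$ whenever $x_i<y_i$ for all $i$, and $f(c\mathbf 1)=c$.

The last condition is Atkinson's (1970) normalization. It can always be arranged by an increasing transformation. The other conditions imply that $f$ is nondecreasing in each coordinate.

**Decision regimes and regret.** We assume that $a_t^\star=\arg\max_a f(\mu_{a,t})$ is unique. A *decision regime* is a maximal interval on which $a_t^\star$ is constant. A *local regime* is a maximal interval on which all means are constant. Define
$$
\Delta_t(a)=f(\mu_{a_t^\star,t})-f(\mu_{a,t}),\qquad
R_T=\frac1N\sum_{t=1}^T\sum_{i=1}^N\Delta_t(A_{i,t}).
$$
When $f$ is the average and the agents pull a common arm, $NR_T$ is Peng's dynamic consensus regret.

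For $1\le S\le L\le T$, let $\mathcal R_f(T,S,L)$ be the minimax expected regret over environments with at most $S$ decision regimes and at most $L$ local regimes. Unless stated otherwise, constants may depend on $f,\varepsilon,N,K,D$. A tilde hides powers of $\log T$.

**Definition 1 (Classes of welfare functions).**

- $f$ is *ordinally multi-affine* if some polynomial $p$, of degree at most one in each variable, satisfies $f(x)>f(y)\iff p(x)>p(y)$.
- $f$ is *$\beta$-smooth with constant $H$*, for $\beta\in[1,2]$, if there is a measurable $g:\mathcal X\to\mathbb R^N$ with $\|g\|_1\le H$ such that
$$
|f(x)-f(z)-\langle g(z),x-z\rangle|\le H\|x-z\|_\infty^\beta\qquad(x,z\in\mathcal X).
$$
- $f$ is *piecewise analytic* if every point has a neighborhood, and finitely many real-analytic functions on it, such that $f$ agrees with at least one of them at each point of the neighborhood.

Every Lipschitz function is $1$-smooth, with $g=0$.

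## 4 Debiased Welfare Scores

In our algorithm, all agents pull the same arm $A_t$. They turn the reward vector $X_t$ into a score $Y_t$ that estimates a value $v_t(A_t)$. The *bias* $\xi_t$ is the conditional mean of $Y_t-v_t(A_t)$, given everything that precedes the rewards of round $t$. We take $D=0$ for now and set $\lambda=8\log(2NKT)$.

**Multi-affine welfare.** Rescale $p$ so that it maps $[0,1]^N$ into $[0,1]$. Use $Y_t=p(X_t)$ and $v_t(a)=p(\mu_{a,t})$.

**Smooth welfare.** Use $v_t(a)=f(\mu_{a,t})$. For agent $i$, let $\bar X_j$ be the average of its last $j$ rewards from arm $A_t$ before round $t$. Put
$$
C_0=[\varepsilon,1-\varepsilon],\qquad
C_j=\big[\bar X_j-\sqrt{\lambda/j},\ \bar X_j+\sqrt{\lambda/j}\big].
$$
Let $\hat\mu_{i,t}$ be the midpoint of the last nonempty intersection $C_0\cap\dots\cap C_j$. The score is
$$
Y_t=f(\hat\mu_t)+\langle g(\hat\mu_t),X_t-\hat\mu_t\rangle .
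$$

**Lemma 1 (Score accuracy).** *The following hold for any rule that chooses the common arm from past observations and fresh randomness.*

*(a) For ordinally multi-affine $f$, we have $\xi_t=0$ and $\Delta_t(a)\le C(v_t(a_t^\star)-v_t(a))$, with $C=C(f,\varepsilon)$.*

*(b) For $\beta$-smooth $f$, we have $|Y_t|\le1+H$. With probability at least $1-1/(4T)$, every interval $I$ satisfies*
$$
\sum_{t\in I}|\xi_t|\le 8HK\lambda^2\Big(\sqrt{|I|}+|I|^{1-\beta/2}\ell(I)^{\beta/2}\Big),
$$
*where $\ell(I)+1$ is the number of local regimes that meet $I$.*

The bias depends on the learner's past actions, but its bound on each interval depends only on the environment. The algorithm relies on this property.

## 5 RBD and Its Regret Guarantee

**Algorithm.** A *block* is an interval $\{r2^j+1,\dots,(r+1)2^j\}\subseteq[T]$ with integers $r,j\ge0$. Set $M=1$ for the multi-affine score and $M=1+8HK\lambda^2$ for the smooth score. Let $\kappa=9KM\sqrt\lambda$.

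**Algorithm 1 (Random-Block Duels).** Draw an independent uniform $V_I\in[0,1]$ for each block. Start with candidate $\hat a=1$ and epoch number $e=1$. In round $t$:

1. For each block $I$ that starts at $t$ and has $V_I\le\sqrt{e|I|/T}$, open a *duel* $(I,a)$ with tally zero for every challenger $a\ne\hat a$.
2. Call an arm *live* if it is $\hat a$ or has an open duel. Draw $U_t$ uniformly from $[K]$. All agents pull $U_t$ if it is live, and $\hat a$ otherwise.
3. Add $K(\mathbb 1\{U_t=a\}-\mathbb 1\{U_t=\hat a\})Y_t$ to the tally of each open duel $(I,a)$.
4. If some duel $(I,a)$ has tally above $3\kappa\sqrt{|I|}$, close all duels, replace $\hat a$ by the next arm in cyclic order, and increase $e$ by one.
5. Otherwise, close each duel whose block has ended or whose tally is below $-3\kappa\sqrt{|I|}$.

For $D>0$, run a separate copy on each residue class of rounds modulo $D+1$, as in Weinberger and Ordentlich (2002).

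**Theorem 1 (RBD dynamic regret).** *Under Assumptions 1–3, RBD satisfies the following without knowledge of $S$ or $L$.*

*(a) If $f$ is ordinally multi-affine, then $\mathbb ER_T=\widetilde O(\sqrt{(D+1)ST})$.*

*(b) If $f$ is $\beta$-smooth with constant $H$, then for an absolute constant $C$,*
$$
\mathbb ER_T\le C(1+H)K^4\lambda^6\Big(\sqrt{(D+1)ST}+T^{1-\beta/2}\big((D+1)L\big)^{\beta/2}\Big).
$$

**Proof sketch.** An optimal candidate can be displaced only by a block whose bias allowance exceeds its noise level. These blocks are fixed in advance, so the random schedule opens few of them. This bounds the number of epochs. A candidate that accumulates regret creates many blocks on which it would lose a duel, and one of these soon opens. Supplement B gives the proof.

## 6 Information-Theoretic Lower Bounds

These bounds use Bernoulli rewards and a best arm that never changes. They hold even for a centralized learner that knows $L$.

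**Theorem 2 (Only multi-affine rankings are free).** *Let $f$ satisfy Assumption 3. If $f$ is not ordinally multi-affine, there is $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$
\mathcal R_f(T,1,L)\ge cL\qquad\text{for all }L\le T.
$$

Together with Theorem 1(a), this shows that $\mathcal R_f(T,1,T)=o(T)$ for every $\varepsilon$ if and only if $f$ is ordinally multi-affine.

**Definition 2 (Corners and breaks).** The function $f$ has a *corner* at $x_0$ if, for some direction $d$, the map $s\mapsto f(x_0+sd)$ has finite, unequal one-sided derivatives at zero. It has a *break of order $\beta$* at $x_0$ if some curve $\gamma$, real-analytic near zero with $\gamma(0)=x_0$, satisfies
$$
f(\gamma(s))=f(x_0),\qquad |f(\gamma(-s))-f(x_0)|\ge cs^\beta
$$
for some $c>0$ and all small $s>0$.

**Theorem 3 (Cost of singularities).** *Let $x_0$ lie in the interior of $\mathcal X$.*

*(a) If $f$ has a corner at $x_0$, then for every $\eta>0$,*
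$$\mathcal R_f(T,1,L)\ge c_\eta\sqrt{LT}\,L^{-\eta}.$$

*(b) If $f$ has a break of order $\beta$ at $x_0$, then*
$$\mathcal R_f(T,1,L)\ge c\,T^{1-\beta/2}L^{\beta/2}/\log^{2\beta}(2L).$$

In Theorem 2 and Theorem 3(a), the lead of the best arm varies by only a constant factor over time. These bounds therefore do not rely on occasional near-ties.

## 7 The Trichotomy

**Theorem 4 (Classification).** *Let $f$ be piecewise analytic and satisfy Assumption 3. For all sufficiently small $\varepsilon$, exactly one of the following cases applies, uniformly over $1\le S\le L\le T$.*

*(I) $f$ is ordinally multi-affine, and $\mathcal R_f=\widetilde\Theta(\sqrt{ST})$.*

*(II) $f$ is differentiable but not ordinally multi-affine, and $\mathcal R_f=\widetilde\Theta(\sqrt{ST}+L)$.*

*(III) $f$ is not differentiable, and $c_\eta\sqrt{LT}\,L^{-\eta}\le\mathcal R_f\le\widetilde O(\sqrt{LT})$ for every $\eta>0$.*

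*In case (III), if $f$ is also scale invariant, meaning $f(\alpha x)=\alpha f(x)$, then $\mathcal R_f=\widetilde\Theta(\sqrt{LT})$.*

**Corollary 1 (Standard welfare functions).** *For all sufficiently small $\varepsilon$:*

*(a) The power mean $(\frac1N\sum_i x_i^\rho)^{1/\rho}$ is in case (I) for $\rho=1$ and for the Nash limit $\rho=0$. It is in case (II) for every other real $\rho$.*

*(b) Every convex combination $\sum_jw_jx_{(j)}$ of the order statistics, other than the average, has minimax regret $\widetilde\Theta(\sqrt{LT})$. This includes max–min welfare, generalized Gini welfare, and the median for $N\ge3$.*

*(c) For $1<\beta<2$, let $u(z)=z-(\frac12-z)_+^\beta$ and $f(x)=u^{-1}(\frac1N\sum_i u(x_i))$. Then $\mathcal R_f=\widetilde\Theta(\sqrt{ST}+T^{1-\beta/2}L^{\beta/2})$.*

The function in (c) penalizes the average by the poverty index of Foster et al. (1984). It shows that a three-way classification needs a regularity assumption.

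## 8 Extension: Large Networks

Theorem 4 fixes $N$. The next result has explicit constants and separates the average from the other members of case (I). Write $\bar x=\frac1N\sum_ix_i$.

**Theorem 5 (Large-network rigidity).** *Suppose $|f(x)-f(y)|\le\frac\Lambda N\|x-y\|_1$ on $\mathcal X$, and $|f(x)-\bar x|\ge\delta>0$ for some $x\in\mathcal X$. Then*
$$
\mathcal R_f(T,1,L)\ge\frac{\delta}{32}\min\left\{L,\ \Big\lfloor\frac1{16}\exp\Big(\frac{N\delta^2}{8\Lambda^2}\Big)\Big\rfloor\right\}.
$$

For each power mean with $\rho\ne1$, the constants $\Lambda$ and $\delta$ can be chosen independently of $N$. Nash welfare therefore pays a constant for each of its first $\exp(\Omega(N))$ local changes, and its constant in Theorem 1(a) must grow exponentially in $N$.

## 9 Discussion

A change that leaves the best arm in place can still conceal which arm is best. Multi-affine rankings are the only ones immune to this effect. For other twice-differentiable objectives, local changes do not affect the rate until there are about $\sqrt{ST}$ of them. For objectives with a corner, they determine the rate from the start.

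**Limitations.** (i) The dependence on $K$, $N$, $D$, and logarithms is not optimized. (ii) Without scale invariance, case (III) leaves a factor $L^{o(1)}$. (iii) Means are bounded away from $0$ and $1$; Nash welfare behaves differently near zero (Zhang, Vuong, and Luo, 2024). (iv) The benchmark is a single common arm in each round, and each agent is charged the network-level gap of the arm it pulls. Lotteries and personalized benchmarks are not covered.

# Supplementary Material

Sections A and B prove the upper bounds, C to E the lower bounds, F the classification, and G the large-network bound.

## A. Proof of Lemma 1

**Minimum principle.** *A multi-affine polynomial that is nonnegative on an open set is either identically zero or strictly positive there.*

Indeed, suppose it vanishes at a point of the set. That value is the average of its values at the vertices of a small box centered at the point. All vertex values are therefore zero, and they determine the polynomial.

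**Part (a).** Independence across agents gives $\mathbb E\,p(X_t)=p(\mu_{A_t,t})$ conditionally, so $\xi_t=0$.

Put $\psi(c)=p(c\mathbf 1)$. Since $x$ and $f(x)\mathbf 1$ have equal welfare, $p=\psi\circ f$. The function $\psi$ is strictly increasing, so each $\partial_ip$ is nonnegative on $(0,1)^N$. At least one is not identically zero, and the minimum principle gives
$$\psi'>0\quad\text{on }(0,1).\tag{1}$$
Take $C=1/\min_{[\varepsilon,1-\varepsilon]}\psi'$.

**Part (b).** The bound on $|Y_t|$ follows from $\|g\|_1\le H$.

For each agent and arm, list the centered rewards in order of pulls, padded with zeros. They form a martingale difference sequence bounded by one. By Azuma's inequality, every window of $j$ consecutive terms has sum at most $\sqrt{\lambda j}$ in absolute value, except with total probability $2NKT^2\exp(-\lambda/2)\le1/(4T)$. Work on this event.

Let $n_t$ count the earlier pulls of $A_t$ in the current local regime. The true mean belongs to $C_0\cap\dots\cap C_{n_t}$, so both it and $\hat\mu_{i,t}$ belong to $C_{n_t}$. Hence $d_t=\|\hat\mu_t-\mu_{A_t,t}\|_\infty$ satisfies
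$$d_t^2\le 8\lambda/(n_t+1).$$

Group the rounds of $I$ by arm and local regime. There are at most $K(\ell(I)+1)$ groups, and the numbers $n_t$ are distinct within each group. Thus $\sum_{t\in I}d_t^2\le8K\lambda^2(\ell(I)+1)$.

Smoothness gives $|\xi_t|\le Hd_t^\beta$. By Hölder's inequality,
$$
\sum_{t\in I}|\xi_t|\le H|I|^{1-\beta/2}\big(8K\lambda^2(\ell(I)+1)\big)^{\beta/2}.
$$
The claim follows from $(\ell+1)^{\beta/2}\le\ell^{\beta/2}+1$ and $1-\beta/2\le1/2$. ∎

## B. Proof of Theorem 1

First take $D=0$. In this section, $\Delta_t$ denotes the gaps of the values $v_t$, which suffices by Lemma 1(a).

For the multi-affine score, put $b(I)=B=0$. For the smooth score, put
$$b(I)=|I|^{1-\beta/2}\ell(I)^{\beta/2},\qquad B=T^{1-\beta/2}L^{\beta/2}.$$
Blocks of equal length are disjoint, and there are at most $\lambda$ lengths. Hölder's inequality therefore gives $\sum_I b(I)\le\lambda B$, where the sum runs over all blocks.

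Call a block *dirty* if $b(I)>\sqrt{|I|}$, and *clean* otherwise. Then
$$\sum_{I\text{ dirty}}\sqrt{|I|}\le\lambda B.\tag{2}$$
Call a block *$a$-heavy* if $\sum_{t\in I}\Delta_t(a)>5\kappa\sqrt{|I|}$. Call it *$a$-revealing* if it is also clean and contained in one decision regime. All these properties are deterministic. Finally, let
$$\mathcal O(e)=\{I:V_I\le\sqrt{e|I|/T}\}.$$

### B.1 The good event

We intersect the event of Lemma 1 with three further events.

*Accurate tallies.* For each arm $a$, the variables
$$
\mathbb 1\{a\text{ live at }t\}\big(K\mathbb 1\{U_t=a\}(Y_t-\xi_t)-v_t(a)\big)
$$
are martingale differences bounded by $4KM$. By Azuma's inequality, their sums over all intervals $I'$ are at most $4KM\sqrt{\lambda|I'|}$ in absolute value, except with probability $2KT^2\exp(-\lambda/2)$.

The biases change a tally on $I$ by at most $K\sum_{t\in I}|\xi_t|\le KM(\sqrt{|I|}+b(I))$. So whenever a duel $(I,a)$ has run through a prefix $I'$ of $I$,
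$$
\Big|\text{tally}-\sum_{t\in I'}\big(v_t(a)-v_t(\hat a)\big)\Big|\le\kappa\big(\sqrt{|I|}+b(I)\big).\tag{3}
$$
For a clean block, the right side is at most $2\kappa\sqrt{|I|}$.

*Few blocks open.* A sum $Z$ of independent indicators satisfies $\mathbb E\exp(Z)\le\exp(2\mathbb EZ)$. Hence, except with probability $T(T+1)\exp(-\lambda)$,
$$
|\mathcal G\cap\mathcal O(e)|\le2\sqrt{e/T}\sum_{I\in\mathcal G}\sqrt{|I|}+\lambda\tag{4}
$$
for every $e\le T$, when $\mathcal G$ is the set of dirty blocks or the set of blocks of any one length.

*Revealing blocks open.* Fix $e\le T$, an arm $a$, and an interval $P$. Let $\mathcal G$ be the set of $a$-revealing blocks inside $P$. The probability that $\mathcal G\cap\mathcal O(e)$ is empty is at most $\exp(-\sqrt{e/T}\sum_{\mathcal G}\sqrt{|I|})$. So, except with probability $KT^3\exp(-\lambda)$, all such triples satisfy
$$
\mathcal G\cap\mathcal O(e)=\varnothing\ \Longrightarrow\ \sum_{I\in\mathcal G}\sqrt{|I|}\le\lambda\sqrt{T/e}.\tag{5}
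$$

The total failure probability is at most $1/T$, which contributes at most one to the expected regret. We now work on the good event.

### B.2 Number of epochs

Let $E$ be the epoch number during round $T$, and let $F$ count the dirty blocks that open. Every opened block belongs to $\mathcal O(E)$. By (2) and (4),
$$F\le2\lambda B\sqrt{E/T}+\lambda.$$

Form $\lfloor(E-1)/K\rfloor$ disjoint groups of $K$ consecutive completed epochs. At most $S-1$ groups are not contained in one decision regime. In each other group, the best arm is the candidate in one epoch. By (3), only a dirty block can end that epoch.

Each block ends at most one epoch, so $E\le K(S+F)$. Solving the resulting quadratic inequality in $\sqrt E$ gives
$$
\sqrt{ET}\le\Phi:=\sqrt{K(S+\lambda)T}+2K\lambda B.\tag{6}
$$

### B.3 Regret of the candidate

Let $P_e$ be epoch $e$ with its last round removed, and let $\hat a$ be its candidate.

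No $\hat a$-revealing block $I\subseteq P_e$ belongs to $\mathcal O(e)$. If one did, the best arm would start a duel on it. By (3), that tally would stay at or above $-2\kappa\sqrt{|I|}$ and would exceed $3\kappa\sqrt{|I|}$ by the end of $I$. The epoch would then end within $P_e$, a contradiction. Therefore (5) gives
$$
\sum_{e\le E}\ \sum_{\substack{I\subseteq P_e\\ \hat a\text{-revealing}}}\sqrt{|I|}\le2\lambda\sqrt{ET}.\tag{7}
$$

Cut the intervals $P_e$ at the decision switches, which leaves at most $E+S$ pieces. Partition each piece $P$ into its maximal blocks. There are at most two of each length, so the square roots of their lengths sum to at most $7\sqrt{|P|}$.

Now repeatedly halve any block that is heavy for its epoch's candidate. A single round is never heavy, so this process terminates. Each final block $I$ contributes regret at most $5\kappa\sqrt{|I|}$. Halving $I$ increases the sum of square-root lengths by at most $\sqrt{|I|}$, and every halved block is revealing or dirty. By (2), (6), and (7),
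$$
R^{\rm cand}:=\sum_t\Delta_t(\hat a_t)
\le E+5\kappa\Big(7\sqrt{(E+S)T}+2\lambda\sqrt{ET}+\lambda B\Big)=O(\kappa\lambda\Phi).
$$

### B.4 Regret of the challengers

One update changes a tally by at most $KM\le\kappa$. Every duel therefore ends with tally at least $-4\kappa\sqrt{|I|}$. If $I'$ is the lifetime of duel $(I,a)$, then (3) gives
$$
\sum_{t\in I'}\Delta_t(a)\le\sum_{t\in I'}\Delta_t(\hat a_t)+5\kappa\sqrt{|I|}+\kappa b(I).
$$

Applying (4) to each block length gives
$$\sum_{I\in\mathcal O(E)}\sqrt{|I|}\le\lambda\big(2\sqrt{ET}+\lambda\sqrt T\big)\le3\lambda^2\Phi.$$
An arm has at most $\lambda$ open duels in any round. Its total gap over the rounds in which it is a challenger is thus at most
$$\lambda R^{\rm cand}+15\kappa\lambda^2\Phi+\kappa\lambda B=O(\kappa\lambda^2\Phi).$$

The pulled arm is always the candidate or a challenger, so the regret is $O(K\kappa\lambda^2\Phi)$. Substituting $\kappa$ and $\Phi$ proves the theorem for $D=0$.

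For $D>0$, each copy receives its feedback before it acts again, and faces at most $S$ decision regimes and $L$ local regimes. Summing over the $D+1$ copies and using concavity in their horizons completes the proof. ∎

## C. Two Testing Bounds

In all lower bounds, rewards are Bernoulli and arms $3,\dots,K$ have mean vector $\varepsilon\mathbf 1$. These arms are never better than arm 1 or arm 2.

**Lemma 2 (Two priors).** *For $j=1,2$, let $\Pi_j$ be a prior on mean paths with at most $L$ local regimes, under which arm $j$ is uniquely best in every round. Let $T'\le T$. Suppose that:*

- *in each round $t\le T'$, the best arm leads by at least $\delta$ with probability at least $3/4$;*
- *for every algorithm, the two laws of the actions through round $T'$ have total variation distance at most $1/4$.*

*Then $\mathcal R_f(T,1,L)\ge\delta T'/8$.*

*Proof.* For $t\le T'$, we have $\mathbb P_1(A_{i,t}\ne1)+\mathbb P_2(A_{i,t}\ne2)\ge3/4$. Discarding the events on which the lead is below $\delta$ removes at most $1/2$ from this sum. The two expected regrets therefore sum to at least $\delta T'/4$. ∎

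The next bound is standard.

**Lemma 3 (Cost of switches).** *For every $f$, $\mathcal R_f(T,S,L)\ge\frac1{32}\sqrt{ST/N}$.*

*Proof.* Let $n=\lfloor T/S\rfloor$ and $\delta=1/(8\sqrt{Nn})$. Split time into $S$ intervals of length at most $2n$. In each, choose the best arm independently and uniformly from $\{1,2\}$. Give it mean $(\frac12+\delta)\mathbf 1$, and give the other arm mean $\frac12\mathbf 1$.

Reversing the choice in one interval changes the law of the full reward table by KL divergence at most $4Nn\cdot\frac{16}3\delta^2=\frac13$. By Pinsker's inequality, each action is wrong with probability at least $1/4$. The regret is at least $\delta T/4$. ∎

## D. Proof of Theorem 2

Write $x,y\in(0,1)^N$ for the mean vectors of arms 1 and 2, and let
$$\Omega_+=\{(x,y):f(x)>f(y)\},\qquad \Omega_-=\{(x,y):f(x)<f(y)\}.$$
Let $\varphi(x,y)$ list all nonconstant monomials $\prod_iz_i$ with $z_i\in\{1,x_i,y_i\}$. Whichever arms the agents pull in a round, the probability of each reward pattern is an affine function of $\varphi(x,y)$.

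**Step 1: intersecting convex hulls give the bound.** Suppose the convex hulls of $\varphi(\Omega_+)$ and $\varphi(\Omega_-)$ intersect. Then there are finitely supported distributions on $\Omega_+$ and $\Omega_-$ under which $\varphi$ has the same expectation. For small $\varepsilon$, both supports lie in $\mathcal X^2$. On them, $|f(x)-f(y)|\ge\delta$ for some $\delta>0$.

From each distribution, form a prior by drawing $(x,y)$ independently in rounds $1,\dots,L$ and keeping the last draw thereafter. During these $L$ rounds, the conditional law of the rewards given the history and the actions is the same under both priors. Lemma 2 gives regret at least $\delta L/8$.

It remains to show that disjoint hulls make $f$ ordinally multi-affine.

**Step 2: disjoint hulls give a separator.** Call a nonzero multi-affine polynomial in the $2N$ variables a *separator* if it is nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$. If the hulls are disjoint, the separating hyperplane theorem gives a separator $q$ in which no monomial contains both $x_i$ and $y_i$ for the same $i$.

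By the minimum principle, every separator is strictly positive on $\Omega_+$ and strictly negative on $\Omega_-$. If $f(x)=f(y)$, then $(x\pm\zeta\mathbf 1,y)\in\Omega_\pm$ for small $\zeta>0$, so the separator vanishes at $(x,y)$. Every separator thus has exactly the sign of $f(x)-f(y)$ on the open cube.

**Step 3: separators are unique up to scale.** Let $q'$ be another separator. Fix $i$ and write
$$q=q_0+q_1x_i,\qquad q'=q_0'+q_1'x_i,$$
with coefficients that do not involve $x_i$.

Since $f$ is symmetric and nonconstant, it takes different values at two points that differ only in coordinate $i$. Choose $y=c\mathbf 1$ with $c$ strictly between these values. Then $q$ changes sign between the two points, so it has a zero at which $q_1\ne0$.

For all nearby values of the other variables, $x_i=-q_0/q_1$ is a zero of $q$ in the cube, and hence a zero of $q'$. The polynomial $q_0'q_1-q_0q_1'$ therefore vanishes on an open set, and so identically. This says that $\partial_{x_i}(q'/q)=0$.

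The same argument applies to every variable. Hence $q'/q$ is constant on a ball in $\Omega_+$, and $q'$ is a positive multiple of $q$.

**Step 4: symmetry removes mixed monomials.** Swapping $x_i$ and $x_j$ while fixing $y$ turns $q$ into another separator. The swap therefore multiplies $q$ by a positive constant. Swapping twice restores $q$, so the constant is one.

If a monomial of $q$ contained both $x_i$ and $y_j$, this symmetry would give a monomial of $q$ containing both $x_j$ and $y_j$. Step 2 excludes this. Thus $q(x,y)=p(x)-\tilde p(y)$ for multi-affine $p$ and $\tilde p$. Since $q(x,x)=0$, we have $\tilde p=p$. By Step 2, $p$ ranks vectors exactly as $f$ does. ∎

## E. Proof of Theorem 3

**Lemma 4 (Moment matching).** *Let $m(\theta)$ be a finite vector of means in $(0,1)$, real-analytic near $\theta=0$. Let $P_\theta$ be the law of $n$ independent Bernoulli draws for each coordinate of $m(\theta)$. There is $c_m>0$ with the following property for all $n,k\ge1$ and $0<u\le1/2$. If two priors supported on $\{|\theta|\le uc_m/\sqrt n\}$ have equal moments through degree $k$, then their mixtures of $P_\theta$ have total variation distance at most $4u^{k+1}$.*

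*Proof.* Extend $m$, and the product formula for $P_\theta$, to small complex $\theta$. The real part of each $m_j(\theta)$ stays away from $0$ and $1$, and its imaginary part is $O(|\theta|)$. Hence $|m_j|+|1-m_j|\le1+C|\theta|^2$. For a suitable $c_m$,
$$
\|P_\theta\|_1=\prod_j\big(|m_j(\theta)|+|1-m_j(\theta)|\big)^n\le2\qquad\text{when }|\theta|\le c_m/\sqrt n.
$$

For $\theta$ in either support, apply Cauchy's estimate to $z\mapsto P_{z\theta}$ on $|z|\le1/u$. Its $j$th Taylor coefficient has norm at most $2u^j$ and is a homogeneous polynomial of degree $j$ in $\theta$. The terms with $j\le k$ cancel between the two mixtures. Each remaining tail has norm at most $4u^{k+1}$, and total variation is half the norm of the difference. ∎

In both parts below, let $n=\lceil T/L\rceil\le2T/L$. Divide time into at most $L$ segments of length at most $n$. The means are constant on each segment and independent across segments. We bound the distance between the laws of the full reward tables, which also bounds the distance between the laws of the actions.

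### E.1 Corners

Let $\sigma_+\ne\sigma_-$ be the right and left derivatives. Put $\sigma(s)=\sigma_+s$ for $s\ge0$ and $\sigma(s)=\sigma_-s$ for $s<0$.

We claim that no nonzero polynomial $q(s,r)$ is nonnegative on $\{r<\sigma(s)\}$ and nonpositive on $\{r>\sigma(s)\}$. Suppose one exists. Write $q=(r-\sigma_+s)^j\tilde q$, where $\tilde q$ has finitely many zeros on the line $r=\sigma_+s$. Consider points of this line at which $\tilde q\ne0$.

- At such a point with $s>0$, the polynomial $q$ changes sign across the line, so $j$ is odd.
- Such a point with $s<0$ lies inside one of the two open regions. There $q$ cannot change sign, so $j$ is even.

This contradiction proves the claim.

Fix $k$ with $1/(k+1)\le\eta$. Map the plane to its vector of nonconstant monomials of degree at most $k$. By the claim and the separating hyperplane theorem, the images of the two regions have intersecting convex hulls. So there are finitely supported distributions $\pi_1$ on $\{r<\sigma(s)\}$ and $\pi_2$ on $\{r>\sigma(s)\}$ with equal moments through degree $k$.

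Under $\Pi_j$, draw $(s,r)\sim\pi_j$ in each segment and set
$$\mu_1=x_0+hsd,\qquad \mu_2=(f(x_0)+hr)\mathbf 1.$$
The welfare difference is $h(\sigma(s)-r)+o(h)$. The supports are finite, so for all small $h$ the means lie in $\mathcal X$ and arm $j$ leads by an amount in $[c_kh,C_kh]$, with $c_k>0$.

Take $h=c_k'n^{-1/2}L^{-1/(k+1)}$ with $c_k'$ small enough. Lemma 4 bounds the distance by $1/(4L)$ per segment, and thus by $1/4$ in total. Lemma 2 gives regret at least $c_khT/8\ge c_\eta\sqrt{LT}\,L^{-\eta}$. ∎

### E.2 Breaks

Apply Lemma 4 with $m=\gamma$ and $u=1/2$. Decrease $c_\gamma$ so that Definition 2 applies for $s\le c_\gamma$ and $\gamma([-c_\gamma,c_\gamma])$ lies in the interior of $\mathcal X$. Put
$$
k=\lceil\log_2(32L)\rceil,\qquad h=\frac{c_\gamma}{2\sqrt n},\qquad \tau=\frac h{4k^2},\qquad s_j=\frac h2\Big(1-\cos\frac{j\pi}k\Big)\quad(0\le j\le k).
$$

Let $\omega_j$ be the Lagrange weights for which $Q(-\tau)=\sum_j\omega_jQ(s_j)$ for every polynomial $Q$ of degree at most $k$. The sign of $\omega_j$ is $(-1)^j$. Take $Q(s)=\mathrm{Ch}_k(1-2s/h)$, where $\mathrm{Ch}_k$ is the Chebyshev polynomial. Then $Q(s_j)=(-1)^j$, so
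$$
\sum_j|\omega_j|=\mathrm{Ch}_k\Big(1+\frac1{2k^2}\Big)\le\mathrm{Ch}_k\big(\cosh(1/k)\big)=\cosh1<\frac53.
$$

Consider the signed measure with mass $1$ at $-\tau$ and mass $-\omega_j$ at each $s_j$. It annihilates polynomials of degree at most $k$, and its positive and negative parts each have mass below $4/3$. Normalizing these parts gives distributions $\pi'$ and $\pi$ with equal moments through degree $k$. The distribution $\pi$ is supported on $[0,h]$. The distribution $\pi'$ puts mass at least $3/4$ on $-\tau$ and the rest on $[0,h]$.

In each segment, give one arm the mean $\gamma(s)$ with $s\sim\pi$, and independently give the other $\gamma(s')$ with $s'\sim\pi'$. The arms tie unless $s'=-\tau$. In that case, their welfare difference has a fixed sign and magnitude at least $c\tau^\beta$. Define $\Pi_j$ by assigning the two roles so that this sign favors arm $j$.

By Lemma 4, the two reward tables have distance at most $2L\cdot4\cdot2^{-(k+1)}\le1/8$. To remove ties, add $\zeta\mathbf 1$ to every mean of arm $j$ under $\Pi_j$. By Assumption 3, arm $j$ becomes uniquely best and its lead does not decrease. For small enough $\zeta>0$, the means stay in $\mathcal X$ and the distance stays below $1/4$.

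Lemma 2 gives regret at least $c\tau^\beta T/8$. Since $\tau\ge c'\sqrt{L/T}/\log^2(2L)$, this is the stated bound. ∎

## F. Proofs of Theorem 4 and Corollary 1

**Regularity.** Let $f$ be piecewise analytic. On a line, two distinct analytic functions agree only at isolated points. By continuity, the restriction of $f$ to a compact segment therefore consists of finitely many arcs, each of which extends analytically past its endpoints.

By compactness, the first two derivatives of the analytic pieces are uniformly bounded on a box slightly larger than $\mathcal X$. Thus $f$ is Lipschitz on $\mathcal X$, and hence $1$-smooth.

If $f$ has a corner, it is not differentiable. Suppose it has none. Then every restriction to a segment is continuously differentiable, with second derivative bounded away from the finitely many junctions. For some $C$, the function $f+C\|x\|_2^2$ is therefore convex on the larger box, and $f-C\|x\|_2^2$ is concave there. At each $z\in\mathcal X$, their supporting hyperplanes give vectors $g_1,g_2$ with
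$$
\langle g_1,x-z\rangle-C\|x-z\|_2^2\le f(x)-f(z)\le\langle g_2,x-z\rangle+C\|x-z\|_2^2 .
$$
Letting $x\to z$ from all directions shows that $g_1=g_2$. So $f$ is $2$-smooth and, since $\varepsilon$ was arbitrary, differentiable everywhere.

**The three cases.** By (1), an ordinally multi-affine function equals $\psi^{-1}\circ p$ and is differentiable. The cases are therefore exclusive and exhaustive.

- Case (I) follows from Theorem 1(a) and Lemma 3.
- Case (II) follows from Theorem 1(b) with $\beta=2$, Lemma 3, and Theorem 2.
- Case (III) follows from Theorem 1(b) with $\beta=1$ and Theorem 3(a).

Now suppose $f$ is scale invariant and has a corner. Let $f_+$ and $f_-$ be the analytic extensions of the right and left arcs of $s\mapsto f(x_0+sd)$. Define
$$\gamma(s)=\frac{f(x_0)}{f_+(s)}\,(x_0+sd).$$
For small $s>0$, we have $f(\gamma(s))=f(x_0)$ and $f(\gamma(-s))=f(x_0)f_-(-s)/f_+(-s)$. Since $f_+'(0)\ne f_-'(0)$, this is a break of order one. Theorem 3(b) gives the last assertion of Theorem 4. ∎

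**Corollary 1(a).** The sum and the product are multi-affine, and every finite power mean is analytic. Suppose a power mean satisfies $p=\psi\circ f$ with $p$ multi-affine. Then $p$ is symmetric. Fixing $x_3,\dots,x_N$ and using (1), we find constants $\alpha,\alpha'$ with
$$
\Big(\frac{x_1}{x_2}\Big)^{\rho-1}=\frac{\partial_1p}{\partial_2p}=\frac{\alpha+\alpha'x_2}{\alpha+\alpha'x_1}.
$$
Thus $z\mapsto z^{1-\rho}$ is affine, which forces $\rho\in\{0,1\}$.

**Corollary 1(b).** The function is piecewise linear and scale invariant. Choose $j$ with $w_j\ne w_{j+1}$, and a point where only the $j$th and $(j+1)$th smallest coordinates tie. The one-sided derivatives in either tied coordinate are $w_j$ and $w_{j+1}$, so this point is a corner.

**Corollary 1(c).** The derivative $u'$ lies in $[1,3]$ and is $(\beta-1)$-Hölder. Hence $\partial_if=u'(x_i)/(Nu'(f(x)))$ is bounded and $(\beta-1)$-Hölder, and $f$ is $\beta$-smooth.

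Let $\gamma(s)=(\frac12+s,\frac34-s,\frac34,\dots,\frac34)$. For small $s>0$, we have $f(\gamma(s))=f(\gamma(0))$ and $f(\gamma(-s))=f(\gamma(0))-s^\beta/N$. Apply Theorem 1(b), Theorem 3(b), and Lemma 3. ∎

## G. Proof of Theorem 5

By symmetry, the restriction of $f$ to $\{\varepsilon,1-\varepsilon\}^N$ is a function $\Psi$ of the coordinate average. Extend $\Psi$ by linear interpolation. The influence bound makes it $\Lambda$-Lipschitz.

Since $|f(x)-f(\bar x\mathbf 1)|\ge\delta$, some $z\in\{x,\bar x\mathbf 1\}$ satisfies $|f(z)-\Psi(\bar x)|\ge\delta/2$. Round each coordinate of $z$ independently and without bias to $\{\varepsilon,1-\varepsilon\}$, and call the result $\tilde z$. Hoeffding's inequality gives
$$
\mathbb P\big(|f(\tilde z)-\Psi(\bar x)|>\delta/4\big)\le2\exp\big(-N\delta^2/(8\Lambda^2)\big).
$$

Let $T'$ be the minimum in the theorem, and assume $T'\ge1$. Give one arm the constant mean $z$. Give the other an independent copy of $\tilde z$ in each of the first $T'$ rounds, and keep the last copy thereafter. In these rounds, both arms produce independent Bernoulli rewards with means $z_i$. Exchanging their labels therefore leaves the law of the reward table unchanged.

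Now condition each copy on $|f(\tilde z)-\Psi(\bar x)|\le\delta/4$. One fixed arm then leads by at least $\delta/4$ in every round. Under either labeling, the conditioning changes the law of the table by at most $2T'\exp(-N\delta^2/(8\Lambda^2))\le1/8$ in total variation. Lemma 2 gives regret at least $\delta T'/32$. ∎

For a power mean, $\partial_if=(x_i/f)^{\rho-1}/N$, so $\Lambda=\varepsilon^{-|\rho-1|}$ is valid. Take $\lfloor N/2\rfloor$ coordinates equal to $1/4$ and the rest equal to $3/4$. The first group is a fraction in $[1/3,1/2]$ of the agents, so for $\rho\ne1$ the strict power-mean inequality gives a $\delta>0$ independent of $N$.

## References

- Abbasi-Yadkori, Y., György, A., and Lazić, N. (2023). A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*.
- Atkinson, A. B. (1970). On the measurement of inequality. *Journal of Economic Theory*.
- Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
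- Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*.
- Busa-Fekete, R., Szörényi, B., Weng, P., and Mannor, S. (2017). Multi-objective bandits: optimizing the generalized Gini index. *ICML*.
- Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Foster, J., Greer, J., and Thorbecke, E. (1984). A class of decomposable poverty measures. *Econometrica*.
- Goldenshluger, A., and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*.
- Hossain, S., Micha, E., and Shah, N. (2021). Fair algorithms for multi-agent multi-armed bandits. *NeurIPS*.
- Jones, M., Nguyen, H. L., and Nguyen, T. (2023). An efficient algorithm for fair multi-agent multi-armed bandit with low regret. *AAAI*.
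- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Minsky, M., and Papert, S. (1969). *Perceptrons*. MIT Press.
- Peng, Z. (2026). Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824.
- Suk, J., and Agarwal, A. (2023). When can we track significant preference shifts in dueling bandits? *NeurIPS*.
- Suk, J., and Kpotufe, S. (2022). Tracking most significant arm switches in bandits. *COLT*.
- Wang, J., and Xu, M. (2026). Multi-objective multi-agent bandits: from learning efficiency to fairness optimization. arXiv:2605.06864.
- Wei, C.-Y., and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- Weinberger, M. J., and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.
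- Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- Zhang, M., Vuong, R. D.-C., and Luo, H. (2024). No-regret learning for fair multi-agent social welfare optimization. arXiv:2405.20678.
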